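\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\R{\mathbb R}
\def\N{\mathbb N}
\def\E{\mathbb E}
\def\Pr{\mathbb P}
\def\bfw{{\bf w}}
\def\bfx{{\bf x}}
\def\one{{\bf 1}}
\def\eps{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}

\title{Support Vectors and Limit Laws for Ramp Loss SVM\\ in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The support vector machine with ramp loss ($L_r$-SVM) is valued for having few support vectors. At a P-stationary point with $\gamma C\ge2$, where $\gamma$ is the proximal parameter and $C$ the penalty, they all lie on the support hyperplanes. We determine when global minimizers have this structure, and what they look like otherwise. We consider $m$ independent observations in fixed dimension, with smooth class densities and a unique nondegenerate best hyperplane that carries positive density, and we let $mC\to\infty$. If $C=o(m^2)$, the number of support vectors is asymptotic to $(2g^2m^2/C)^{1/3}$, where $g$ is the density on that hyperplane. All support vectors lie on the support hyperplanes with probability tending to one if and only if $C/m^2\to\infty$. We also find the limit law of the fitted hyperplane. It is Gaussian when $C\to0$, a cube-root law with an explicit bias when $C$ is fixed, and the Kim--Pollard law when $C\to\infty$.
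\end{abstract}

\section{Introduction}

A support vector machine (SVM) \cite{CV95} fits a hyperplane $\ip{\bfw}{\bfx}+b=0$ to data $(\bfx_i,y_i)\in\R^n\times\{-1,1\}$, $i\in\N_m:=\{1,\dots,m\}$. With the hinge loss every misclassified point is a support vector. On noisy data the number of support vectors therefore grows linearly in $m$, and Steinwart \cite{St03} showed that the same holds for consistent kernel SVMs. The ramp loss $\ell_r(t):=\min\{\max\{t,0\},1\}$ removes the influence of misclassified points \cite{ST03,CS06,WL07}. The resulting model, $L_r$-SVM, is
\begin{equation}\label{svm}
\min_{\bfw\in\R^n,\,b\in\R}\ f_r(\bfw,b):=\frac12\|\bfw\|^2+C\sum_{i=1}^m\ell_r(u_i),\qquad u_i:=1-y_i(\ip{\bfw}{\bfx_i}+b),
\end{equation}
where $C>0$ is the penalty parameter.

One line of work studies \eqref{svm} for a given data set. Collobert et al.\ \cite{CS06} computed Karush--Kuhn--Tucker (KKT) points and observed far fewer support vectors than with the hinge loss. Brooks \cite{Br11} computed global minimizers by integer programming, and Tian and So \cite{TS22} computed local minimizers. Wang, Shao and Xiu \cite{WSX} introduced P-stationary points, which depend on a proximal parameter $\gamma$. They showed that for $\gamma C\ge2$ all support vectors of such a point lie on the support hyperplanes $\ip{\bfw}{\bfx}+b=\pm1$, as for the hard margin SVM. A local duality theory for related sparse SVMs is developed in \cite{ZXQ26}.

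A second line of work is statistical. For the hinge loss, the linear SVM is asymptotically normal at rate $m^{-1/2}$ around the minimizer of the hinge risk \cite{KLKP08}; see also \cite{CPY26}. For the ramp loss, consistency and upper bounds on the classification error are known \cite{ST03,Br11,HSS14}. The closest limit theorems concern Manski's maximum score estimator \cite{Ma75}, which minimizes the number of errors. Kim and Pollard \cite{KP90} found its non-Gaussian limit at rate $m^{-1/3}$. Horowitz \cite{Ho92} smoothed the criterion with a prescribed bandwidth and obtained a Gaussian limit at rate $m^{-2/5}$. Jun, Pinkse and Wan \cite{JPW15} connected the two behaviours by a family of Laplace-type estimators. In \eqref{svm} the role of the bandwidth is played by the margin $1/\|\bfw\|$, which is itself optimized over the data. We know of no limit theorem for its minimizers.

This leaves open the question behind \cite{CS06,WSX}: on noisy data, how many support vectors does $L_r$-SVM have, and when does it really behave like a hard margin SVM? We answer it for independent data in fixed dimension, under the smoothness and nondegeneracy conditions of Assumption~\ref{ass}, and for $C=C_m$ with $mC\to\infty$. Let $g>0$ be the density of the data on the best hyperplane. For global minimizers we prove the following.
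\begin{itemize}
\item[(i)] If $C=o(m^2)$, then $\|\bfw\|\sim(gCm/2)^{1/3}$ and the number of support vectors is asymptotic to $(2g^2m^2/C)^{1/3}$, in probability. Almost all of them lie off the support hyperplanes (Theorem~\ref{thm1}).
\item[(ii)] The minimizers are P-stationary with $\gamma C\ge2$, with probability tending to one, if and only if $C/m^2\to\infty$. The same condition is necessary and sufficient for all support vectors to lie on the support hyperplanes (Theorem~\ref{thm2}).
\item[(iii)] The hyperplane has a Gaussian limit for $C\to0$, the Kim--Pollard limit for $C\to\infty$, and an intermediate cube-root limit for fixed $C$. In the first and last cases it has an explicit bias towards lower density (Theorem~\ref{thm3}).
\end{itemize}

The main difficulty is to reach the threshold $m^2$ without losing a logarithm. Near it the margin contains only a few points, and somewhere in the sample there are empty slabs much wider than the margin. Uniform convergence cannot exclude that the minimizer selects one of them. We show that it does not, by an argument over scales: any advantage gained from an unusual thin slab is gained with much higher probability from a slight surplus of points in a thicker one.

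Section~2 sets up the model. Section~3 proves that the sample is regular near a global minimizer. Section~4 treats the support vectors, Section~5 gives the limit laws, and Section~6 concludes.

\section{Stationary points and the sampling model}

\subsection{KKT points and P-stationary points}

We recall the definitions of \cite{CS06,WSX}, with the sign of the multiplier reversed. Put $\prox_{\gamma C\ell_r}(s):=\argmin_v\{C\ell_r(v)+(v-s)^2/(2\gamma)\}$.

\begin{definition}
Suppose that $\bfw=\sum_i\alpha_iy_i\bfx_i$ and $\sum_i\alpha_iy_i=0$. The point $(\bfw,b)$ is a \emph{KKT point} if $\alpha\in[0,C]^m$, with $\alpha_i=C$ when $0<u_i<1$ and $\alpha_i=0$ when $u_i\notin[0,1]$. It is \emph{P-stationary} with parameter $\gamma>0$ if $u_i\in\prox_{\gamma C\ell_r}(u_i+\gamma\alpha_i)$ for all $i$. The $\bfx_i$ with $\alpha_i\ne0$ are the \emph{support vectors}.
\end{definition}

A P-stationary point is a KKT point. From the formulas for the proximal operator in \cite[Propositions 1 and 2]{WSX} we need two facts. First, a P-stationary point with parameter $\gamma$ satisfies
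\begin{equation}\label{gap}
|u_i-1|\ge\min\{\gamma C/2,\,1\}\qquad(i\in\N_m).
\end{equation}
Second, for $\gamma C=2$ the set $\prox_{\gamma C\ell_r}(s)$ contains $s$ if $s\notin(0,2)$, and contains $0$ if $s\in[0,2]$. At any KKT point,
\begin{equation}\label{scale}
\|\bfw\|^2=\sum_i\alpha_i(1-u_i).
\end{equation}

Global minimizers exist, because $f_r$ is coercive in $\bfw$ and, for bounded $\bfw$, does not change once $|b|$ is large. Given one, put $O:=\{i:u_i\ge1\}$. It also minimizes the convex function $\frac12\|\bfw\|^2+C\sum_{i\notin O}\max\{u_i,0\}+C|O|$, which majorizes $f_r$ and agrees with it there. Hence it is a KKT point, with a multiplier that vanishes on $O$.

Let $k^*:=\min_{\bfw,b}\#\{i:u_i\ge1\}$ be the least number of training errors, and let
\[
W:=\min\{\|\bfw\|^2:\ \#\{i:u_i>0\}\le k^*\}.
\]
Thus $W^{-1/2}$ is the largest margin of a hyperplane with fewest errors.

\begin{proposition}\label{det}
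Every global minimizer of \eqref{svm} has $\|\bfw\|^2\le W$. If $C>W$, it is P-stationary with $\gamma C=2$.
\end{proposition}

\begin{proof}
We have $f_r(\bfw,b)\le W/2+Ck^*$ and $|O|\ge k^*$. Hence $\frac12\|\bfw\|^2+C\sum_{i\notin O}\max\{u_i,0\}\le W/2$, which gives the first claim. Let $C>W$. Then $|O|=k^*$, and by \eqref{scale},
\[
\sum_i\alpha_i=\|\bfw\|^2+C\sum_{i\notin O}\max\{u_i,0\}\le W<C .
\]
So no $\alpha_i$ equals $C$, and $u_i\le0$ for $i\notin O$. Suppose that some $i\in O$ has $u_i<2$. Adding $y_i\beta$ to $b$, with $u_i-1<\beta<1$, classifies $i$ and all points outside $O$ correctly. This contradicts $|O|=k^*$. Thus $u_i\ge2$ on $O$. With $\gamma=2/C$ we have $\gamma\alpha_i\in[0,2]$, and the second fact above gives P-stationarity.
\end{proof}

\subsection{The sampling model}

From now on the data are independent with law $P$, the dimension $n$ is fixed, and $C=C_m$ is deterministic with $mC\to\infty$. Problem \eqref{svm} is invariant under Euclidean motions, so we may place the best hyperplane at $\{s=0\}$, where $\bfx=(s,z)\in\R\times\R^{n-1}$. Put $\xi:=(1,z)\in\R^n$, so that $\|\xi\|\ge1$. For $n=1$, integrals over $z$ are omitted. Let $p_y(s,z)$ be the joint density of $(\bfx,y)$, write $p_\pm$ for $p_{\pm1}$, and put $p:=p_++p_-$. Define
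\[
g:=\int p(0,z)\,dz,\qquad q:=\int\xi\,\partial_sp(0,z)\,dz,\qquad V:=\int\xi\xi^\top\partial_s(p_+-p_-)(0,z)\,dz .
\]

\begin{assumption}\label{ass}
\begin{itemize}
\item[(a)] The densities $p_\pm$ are twice continuously differentiable in $s$, and $|\partial_s^kp_\pm(s,z)|\le\Gamma(z)$ for $k=0,1,2$, where $\int\|\xi\|^3\Gamma(z)\,dz<\infty$.
\item[(b)] On the sphere $\|\bfw\|^2+b^2=1$, the error $P\{y(\ip{\bfw}{\bfx}+b)\le0\}$ attains its minimum $L^*$ only at $\bfw=(1,0,\dots,0)$, $b=0$.
\item[(c)] $g>0$ and $V$ is positive definite.
\end{itemize}
\end{assumption}

The Bayes classifier need not be linear. The assumption holds, for example, for two Gaussian classes with distinct means, a common nonsingular covariance and any positive priors. It is in force throughout the rest of the paper.

A classifier with $w_1>0$ can be written uniquely as $\ip{\bfw}{\bfx}+b=(s-\ip{\theta}{\xi})/h$, with $\theta\in\R^n$ and $h>0$. Then $\|\bfw\|^2=r(\theta)/h^2$, where $r(\theta):=1+\theta_2^2+\dots+\theta_n^2$. For a labelled point put $d_\theta:=y(s-\ip{\theta}{\xi})$, so that $u=1-d_\theta/h$. Define
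\[
L(\theta,t):=P\{d_\theta\le t\},\qquad Q(\theta,t):=\#\{\text{data points with }d_\theta\le t\},
\]
and $U_\theta(t):=Q(\theta,t)-Q(\theta,0)$. Since $\ell_r(1-d/h)=\int_0^1\one\{d\le hv\}\,dv$,
\begin{equation}\label{psi}
\Psi(\theta,h):=\frac{f_r(\bfw,b)}{C}=\frac{gm\,h_m^3\,r(\theta)}{4h^2}+\int_0^1Q(\theta,hv)\,dv,
\qquad h_m:=\Big(\frac{2}{gCm}\Big)^{1/3}\to0 .
\end{equation}
By (a), $L$ has bounded derivatives of orders one to three. By (b), $\nabla_\theta L(0,0)=0$. Hence
\begin{equation}\label{taylor}
\partial_tL(\theta,t)=g+O(\|\theta\|+|t|),\qquad \nabla_\theta L(\theta,t)=V\theta+tq+O(\|\theta\|^2+t^2).
\end{equation}
Almost surely no hyperplane contains more than $n$ data points. So for any choice of multiplier, a KKT point $(\theta,h)$ has $U_\theta(h)+O(1)$ support vectors, and at most $2n$ of them lie on the support hyperplanes.

The letter $c$ denotes positive constants that do not depend on $m$ and may change from line to line. We write \emph{whp} for ``with probability tending to one''. Probabilities are outer probabilities where necessary. Statements about a global minimizer $(\hat\bfw,\hat b)$, or $(\hat\theta,\hat h)$, hold for every choice of it.

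\subsection{Tools and consistency}

We use four standard results on empirical processes.
\begin{itemize}
\item[(T1)] For a class of sets $E$ of VC dimension $k$ and $J$ independent points with law $P$,
\[
\Pr\{\sup\nolimits_E|\#E-JP(E)|>\lambda\}\le8(J+1)^ke^{-\lambda^2/(32J)},
\]
where $\#E$ counts the points in $E$ \cite[Theorem 12.5]{DGL96}. Also, for $J\ge2$ and with probability at least $1-1/J$, all $E$ satisfy $|\#E-JP(E)|\le c(\sqrt{JP(E)\log J}+\log J)$ \cite[Theorem 5.1]{BBL05}.
\item[(T2)] Write $\mathbb S_m\psi:=\sum_i(\psi(\bfx_i,y_i)-P\psi)$. A VC-subgraph class with envelope $G$ satisfies $\E\sup_\psi|\mathbb S_m\psi|\le c\sqrt{mPG^2}$, where $c$ depends only on the VC index \cite[Theorems 2.6.7 and 2.14.1]{VW96}.
\item[(T3)] Let $\{\psi_{m,\zeta}\}$, with $\zeta$ in a compact Euclidean set, be VC-subgraph classes of bounded index. Suppose that their envelopes satisfy $PG_m^2=O(1)$ and $\sup G_m=o(\sqrt m)$, that $P(\psi_{m,\zeta}-\psi_{m,\zeta'})^2\le c\|\zeta-\zeta'\|$, and that the covariances converge. Then $m^{-1/2}\mathbb S_m\psi_{m,\zeta}$ converges weakly, in the uniform norm, to a continuous Gaussian process \cite[Theorem 2.11.22]{VW96}.
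\item[(T4)] Suppose that processes converge weakly, uniformly on compact sets, to a continuous process with a unique minimizer. Then any tight sequence of their minimizers converges in law to that minimizer \cite[Theorem 3.2.2]{VW96}. A continuous Gaussian process on $\R^n$ whose increments between distinct points have positive variance has almost surely at most one minimizer \cite[Lemma 2.6]{KP90}.
\end{itemize}
Every set or subgraph used below is described by a bounded number of linear inequalities in $(ys,y\xi,1,\|\xi\|)$ and the function value. All VC indices are therefore bounded in terms of $n$.

\begin{lemma}\label{cons}
Suppose that random points $(\bfw,b)$ satisfy $f_r(\bfw,b)/(Cm)\le L^*+o_P(1)$. Then $w_1>0$ whp, and $\theta$, $h$ and $\|\bfw\|^2/(Cm)$ are $o_P(1)$. Global minimizers satisfy this hypothesis. Classifiers with $k^*$ errors also have $w_1>0$ whp and $\theta=o_P(1)$.
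\end{lemma}

\begin{proof}
By (T1), the empirical frequencies of the sets $\{y(\ip{\bfw}{\bfx}+b)\le t\}$ converge uniformly. The ramp loss dominates the error indicator. Hence $\|\bfw\|^2/(Cm)=o_P(1)$ and the error of $(\bfw,b)$ is $L^*+o_P(1)$. The latter also holds for classifiers with $k^*$ errors. The error is continuous on the compact sphere in (b), so $w_1>0$ whp and $\theta=o_P(1)$. Next, $\int_0^1L(\theta,hv)\,dv\le L^*+o_P(1)$. Since $g>0$ gives $L(0,t)>L^*$ for all $t>0$, this forces $h=o_P(1)$. Finally $\Psi(0,h_m)/m=L^*+o_P(1)$, so global minimizers satisfy the hypothesis.
\end{proof}

\section{The sample near a global minimizer}

By Lemma~\ref{cons} there are $\eps_m\to0$, with $\eps_m\ge h_m$, such that whp all global minimizers lie in
\[
\Theta_m:=\{(\theta,h):\|\theta\|\le\eps_m,\ 0<h\le\eps_m\}.
\]
A point outside $R_m:=\{|s|\le2\eps_m\|\xi\|\}$ has the same loss for all $(\theta,h)\in\Theta_m$, and never has $0\le d_\theta\le h$. The total variation distance between the binomial law with parameters $m,\pi$ and the Poisson law with mean $m\pi$ is at most $\pi$ \cite{BH84}. Since $P(R_m)\to0$, we can couple the sample with a Poisson process $\Pi$ of intensity $mP$ so that whp they coincide on $R_m$.

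In this section $\Psi$, $Q$ and $U_\theta$ are computed from $\Pi$, and a \emph{minimizer} is a minimizer of $\Psi$ over $\Theta_m$. Whp these are exactly the global minimizers for the original sample.

\subsection{Slabs and layers}

Let $\mathcal C$ be the class of sets $(H_1\setminus H_2)\cap H_3$, where each $H_k$ has the form $\{d_\theta\le t+t'\|\xi\|\}$. For $a\in\R^n$ and $\rho>0$, define a slab and its discrepancy by
\[
S(a,\rho):=\{-2\rho\|\xi\|<d_a\le2\rho\|\xi\|\},\qquad
D(a,\rho):=\sup_{E\in\mathcal C,\ E\subset S(a,\rho)}|\Pi(E)-mP(E)| .
\]
If $\|\theta-a\|\le\rho$ and $t\le\rho$, then the band $\{0<d_\theta\le t\}$ belongs to $\mathcal C$ and lies in $S(a,\rho)$.

\begin{lemma}\label{tail}
There are $c_1,N_*>0$ such that, if $N:=m\rho\ge N_*$ and $N^{3/4}\le\lambda\le N$, then
$\Pr\{D(a,\rho)>\lambda\}\le e^{-c_1\lambda^2/N}\le1/2$.
\end{lemma}

\begin{proof}
The number $J$ of points in the slab is Poisson with mean $\mu\le cN$. So $\Pr\{|J-\mu|>\lambda/2\}\le2e^{-c\lambda^2/N}$. Given $J\le\mu+\lambda/2$, the points are independent, and (T1) applies with deviation $\lambda/2$. The polynomial factor in (T1) is absorbed because $\lambda^2/N\ge\sqrt N$.
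\end{proof}

The next lemma shows that correctly labelled points added close to a hyperplane penalize all distant hyperplanes. It also bounds the probability cost of adding them.

\begin{lemma}\label{pin}
There are $\kappa\in(0,1)$ and $\eps_0,M_0>0$ with the following property. Let $0\le\sigma\le\beta/2$, $\beta>0$ and $\|a\|+\beta\le\eps_0$. Put
\[
T:=\{\sigma\|\xi\|<d_a\le\beta\|\xi\|\},\qquad\Lambda:=mP(T).
\]
Let $\Pi^+$ be $\Pi$ together with $M\ge M_0$ independent points drawn from $P(\cdot\mid T)$. Then:
\begin{itemize}
\item[(i)] $\Lambda\ge gm\beta/4$.
\item[(ii)] With probability at least $1/2$, the added points \emph{pin $a$}, in the following sense. For every $\theta$, at least $\kappa M$ of them satisfy $\|\xi\|\le1/\kappa$ and $d_\theta\le(\beta-\kappa\|\theta-a\|)\|\xi\|$.
\item[(iii)] For every event $\mathcal E$ and $J\ge0$,
$\Pr\{\Pi^+\in\mathcal E,\ \Pi(T)\le J\}\le((J+M)/\Lambda)^M\,\Pr\{\Pi\in\mathcal E\}$.
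\end{itemize}
\end{lemma}

\begin{proof}
The restriction of $P$ to $T$ has $(y,z)$-density
\[
(\beta-\sigma)\|\xi\|\big[p_y(0,z)+O(\eps_0\|\xi\|\Gamma(z))\big].
\]
For small $\eps_0$ this gives (i). It also shows that the law of $(y,z)$ given $T$ is within $O(\eps_0)$, in total variation, of the probability measure $\nu$ with density proportional to $\|\xi\|p_y(0,z)$.

Let $e$ be a unit vector. We have $\sum_y\int y\ip e\xi p_y(0,z)\,dz=\ip{e}{\nabla_\theta L(0,0)}=0$, and $\ip e\xi\neq0$ almost everywhere. Therefore $\nu\{y\ip e\xi>0\}>0$. Put $A_{e,\kappa}:=\{y\ip e\xi>\kappa\|\xi\|,\ \|\xi\|<1/\kappa\}$. The sets $\{e:\nu(A_{e,\kappa})>3\kappa\}$ are open and increase to the whole sphere as $\kappa\downarrow0$. By compactness, one of them is the whole sphere. Fix that $\kappa$, and take $\eps_0$ so small that $P(A_{e,\kappa}\mid T)\ge2\kappa$ for all $e$. By (T1), for $M\ge M_0$ and with probability at least $1/2$, every $A_{e,\kappa}$ contains at least $\kappa M$ added points. Since $d_\theta=d_a-y\ip{\theta-a}{\xi}$, we obtain (ii) by taking $e$ in the direction of $\theta-a$.

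For (iii), compare the Poisson probabilities of $k-M$ and $k$ points in $T$. The law of $\Pi^+$ has density $k(k-1)\cdots(k-M+1)/\Lambda^M$ with respect to that of $\Pi$, where $k$ is the number of points in $T$.
\end{proof}

\subsection{Regularity at all scales}

Let $K\ge8$ be a constant, to be chosen below, and let $\rho_0\ge2h_m$. For $j\ge0$ put $\rho_j:=K^j\rho_0$ and $N_j:=m\rho_j$. Let $\mathcal G_j$ be a maximal $\rho_j$-separated subset of the ball $\|\theta\|\le\eps_m$. Let $a_j(\theta)\in\mathcal G_j$ be a point nearest to $\theta$, so that $\|\theta-a_j(\theta)\|\le\rho_j$.

\begin{definition}
The parameter $\theta$ is \emph{regular at level $j$} if $D(a_j(\theta),\rho_j)\le N_j^{3/4}$.
\end{definition}

\begin{lemma}\label{margin}
Let $(\theta,h)$ be a minimizer with $\theta$ regular at all levels above $j$. With $\chi:=KN_0^{-1/4}+c\,\eps_m$,
\begin{equation}\label{Ulaw}
|U_\theta(t)-gmt|\le\chi m\max\{t,\rho_j\}\qquad(0\le t\le\eps_m).
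\end{equation}
If $\chi\le g/20$ and $m$ is large, then $h\le\rho_j$.
\end{lemma}

\begin{proof}
Let $i>j$ be least with $\rho_i\ge t$. Then $\rho_i\le K\max\{t,\rho_j\}$. By regularity at level $i$, $U_\theta(t)$ is within $N_i^{3/4}\le N_0^{-1/4}N_i$ of $m(L(\theta,t)-L(\theta,0))$. With \eqref{taylor} this proves \eqref{Ulaw}. By \eqref{psi}, for $0<t\le\eps_m$,
\begin{equation}\label{profile}
\Big|\Psi(\theta,t)-Q(\theta,0)-\frac{gm}2\Big(\frac{r(\theta)h_m^3}{2t^2}+t\Big)\Big|\le\chi m\max\{t,\rho_j\}.
\end{equation}
For large $m$ we have $r(\theta)\le1.1$. At $t=h_m\le\rho_j/2$, the difference $\Psi(\theta,t)-Q(\theta,0)$ is then at most $0.44\,gm\rho_j$. For $t>\rho_j$ it is at least $0.45\,gm\rho_j$. Hence $h\le\rho_j$.
\end{proof}

\begin{proposition}\label{reg}
There are constants $K,N^*,c>0$ such that the following holds whenever $\rho_0\ge2h_m$ and $N_0\ge N^*$. With probability at least $1-e^{-c\sqrt{N_0}}-o(1)$, every minimizer $(\theta,h)$ has $\theta$ regular at all levels $j\ge0$, and $h\le\rho_0$.
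\end{proposition}

\begin{proof}
The constant $K$ is chosen in Step 3. We then take $N^*$ large in terms of $K$, and $m$ large. The bound on $h$ follows from regularity by Lemma~\ref{margin}.

\emph{Step 1: the highest irregular level.} We have $|\mathcal G_j|\le m^n$. By Lemma~\ref{tail} and a union bound, whp every $\theta$ is regular at every level with $N_j\ge\log^3m$. Assume this, and suppose that a minimizer $(\theta,h)$ is irregular at some level. Let $j$ be the highest such level, and write $\rho=\rho_j$, $N=N_j<\log^3m$ and $a=a_j(\theta)$. Lemma~\ref{margin} gives $h\le\rho$.

Put $S:=S(a,\rho)$ and $D:=D(a,\rho)$. Let $T$ and $\Lambda$ be as in Lemma~\ref{pin}, with $\sigma=2\rho$ and $\beta=K\rho/2$. The sets $S$ and $T$ are disjoint. Both lie in $S(a_{j+1}(\theta),K\rho)$, because $\|a-a_{j+1}(\theta)\|\le(K+1)\rho$. Regularity at level $j+1$ gives $D\le(KN)^{3/4}$ and
\begin{equation}\label{layer}
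\Pi(T)\le\Lambda+(KN)^{3/4}.
\end{equation}
So there is an integer $l\ge0$, with $\lambda:=2^lN^{3/4}\le(KN)^{3/4}\le N$, for which the following event occurs.
\begin{quote}
$\mathcal A(a)$: some minimizer has $\|\theta-a\|\le\rho$ and $h\le\rho$, inequality \eqref{layer} holds, and $\lambda<D\le2\lambda$.
\end{quote}
We fix $j$ and $l$, and bound $\sum_{a\in\mathcal G_j}\Pr(\mathcal A(a))$.

\emph{Step 2: averaging over the slab.} Let $\bar\Psi$ be the objective obtained when the points of $\Pi$ in $S$ are replaced by the measure $mP$ restricted to $S$. By \eqref{psi}, $|\Psi-\bar\Psi|\le D$ everywhere. Consider the following event.
\begin{quote}
$\mathcal B(a)$: inequality \eqref{layer} holds, and some $(\theta,h)\in\Theta_m$ with $\|\theta-a\|\le\rho$ and $h\le\rho$ satisfies $\bar\Psi(\theta,h)\le\min_{\Theta_m}\bar\Psi+4\lambda$.
\end{quote}
It depends only on the points outside $S$, so it is independent of $D$. Since $\mathcal A(a)\subset\mathcal B(a)\cap\{D>\lambda\}$, Lemma~\ref{tail} gives
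\begin{equation}\label{gain}
\Pr(\mathcal A(a))\le e^{-c_1\lambda^2/N}\,\Pr(\mathcal B(a)).
\end{equation}

\emph{Step 3: moving the minimizer to $a$.} Let $\mathcal W(a)$ be the event that every minimizer has $\|\theta-a\|\le\beta/\kappa$. Add $M:=\lceil7\lambda/\kappa\rceil$ points from $T$, and let $\Psi^+$ be the new objective. With probability at least $\Pr(\mathcal B(a))/4$, the event $\mathcal B(a)$ occurs, $D\le\lambda$, and the added points pin $a$.

In that case, take the pair $(\theta,h)$ from $\mathcal B(a)$. It has zero loss on $T$, since there $d_\theta\ge d_a-\rho\|\xi\|>\rho\ge h$. Thus $\Psi^+(\theta,h)\le\min\bar\Psi+5\lambda$. On the other hand, any $(\theta',h')\in\Theta_m$ with $\|\theta'-a\|>\beta/\kappa$ has loss one on at least $\kappa M$ added points. Thus $\Psi^+(\theta',h')\ge\min\bar\Psi-\lambda+7\lambda$. Hence $\Pi^+\in\mathcal W(a)$. By Lemma~\ref{pin}(i),(iii) and $\lambda\ge N^{3/4}$,
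\begin{equation}\label{cost}
\frac{\Pr(\mathcal B(a))}{4}\le\exp\Big(\frac{M((KN)^{3/4}+M)}{\Lambda}\Big)\Pr(\mathcal W(a))
\le\exp\Big(\frac{c_2\lambda^2}{K^{1/4}N}\Big)\Pr(\mathcal W(a)),
\end{equation}
where $c_2$ depends only on $g$ and $\kappa$. Choose $K$ so that $c_2K^{-1/4}\le c_1/2$.

\emph{Step 4: summation.} A minimizer exists, and at most $(1+K/\kappa)^n$ points of $\mathcal G_j$ are within $\beta/\kappa$ of it. Hence $\sum_a\Pr(\mathcal W(a))\le(1+K/\kappa)^n$. By \eqref{gain} and \eqref{cost},
\[
\sum_{a\in\mathcal G_j}\Pr(\mathcal A(a))\le4(1+K/\kappa)^ne^{-c_1\sqrt{N_j}/2}.
\]
This bound does not involve $|\mathcal G_j|$. There are at most $1+\log_2K$ values of $l$, and $N_j=K^jN_0$. Summing over $l$ and $j$ completes the proof.
\end{proof}

\section{\texorpdfstring{$L_r$}{Lr} support vectors}

We first treat the range in which the margin contains many points.

\begin{theorem}[Number of support vectors]\label{thm1}
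Let Assumption~\ref{ass} hold, with $mC\to\infty$ and $C/m^2\to0$. Let $(\hat\bfw,\hat b)$ be a global minimizer of \eqref{svm}, and let $\mathrm{SV}$ be its number of support vectors. Then, in probability,
\begin{equation}\label{main}
\frac{\|\hat\bfw\|}{(gCm/2)^{1/3}}\to1,\qquad\frac{\mathrm{SV}}{(2g^2m^2/C)^{1/3}}\to1 .
\end{equation}
For each $v\in[0,1]$, the fraction of support vectors with $y_i(\ip{\hat\bfw}{\bfx_i}+\hat b)\le v$ tends to $v$ in probability. For each $\eps>0$, whp no global minimizer is P-stationary with $\gamma C\ge\eps$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{reg} with $\rho_0=2h_m$. Here $N_0=2(2m^2/(gC))^{1/3}\to\infty$. So whp $\hat h\le2h_m$, and \eqref{Ulaw} and \eqref{profile} hold with $j=0$ and $\chi\to0$. Put $k:=\hat h/h_m$. The inequality $\Psi(\hat\theta,\hat h)\le\Psi(\hat\theta,h_m)$ becomes
\[
\frac1{2k^2}+k\le\frac32+o(1).
\]
The left side is strictly convex, with minimum $3/2$ at $k=1$. Hence $k\to1$, and $\|\hat\bfw\|=r(\hat\theta)^{1/2}/\hat h\sim1/h_m$.

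By \eqref{Ulaw}, $U_{\hat\theta}(v\hat h)/(gmh_m)\to v$ for each $v\in[0,1]$. Since $gmh_m=(2g^2m^2/C)^{1/3}\to\infty$, this gives both the number and the distribution of the support vectors. It also shows that for each $v>0$, whp some point has $0<1-u_i\le v$. The last claim now follows from \eqref{gap}.
\end{proof}

\begin{remark}
Theorem 1 in the arXiv version of \cite{WSX} states that global minimizers are P-stationary with $0<\gamma<1/\lambda_H$ when the matrix $B$ with rows $y_i(\bfx_i^\top,1)$ has full column rank. There $1/\lambda_H\ge\lambda_{\min}(B^\top B)$, which is at least $cm$ whp. This range contains $\gamma=1/C$. By Theorem~\ref{thm1}, the statement cannot hold for every $\gamma$ in the range. We do not use it.
\end{remark}

Slightly below the threshold, the same law holds at every KKT point of nearly optimal value. In particular it holds at P-stationary points of nearly optimal value, however they are computed.

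\begin{proposition}\label{kkt}
Let Assumption~\ref{ass} hold, with $mC\to\infty$ and $C=o(m^2/\log^3m)$. Then \eqref{main} holds for any random KKT points with $f_r(\bfw,b)/(Cm)\le L^*+o_P(1)$.
\end{proposition}

\begin{proof}
By Lemma~\ref{cons}, $\theta$ and $h$ are $o_P(1)$. Put $k:=h/h_m$, and note that $mh_m/\log m\to\infty$. By the second part of (T1) and \eqref{taylor}, $U_\theta(vh)/(gmh_m)=vk+o_P(1)(1+k)$, uniformly in $v\in[0,1]$. Identity \eqref{scale} reads
\[
\frac{r(\theta)}{Ch^2}=\int_0^1\big(U_\theta(h)-U_\theta(vh)\big)\,dv+O(1).
\]
Dividing by $gmh_m/2=1/(Ch_m^2)$ gives $r(\theta)/k^2=k+o_P(1)(1+k)$. Hence $k\to1$ in probability, and \eqref{main} follows.
\end{proof}

To treat large $C$ we need a lower bound on the margin of an error minimizer. The proof averages over a shift of the two classes, in the spirit of the gap estimates of Beier and V\"ocking \cite{BV06}.

\begin{lemma}\label{shift}
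$W=O_P(m^2)$.
\end{lemma}

\begin{proof}
We work with the original sample. Fix $\eps_1\in(0,1)$ so small that $R:=\{|s|\le2\eps_1\|\xi\|\}$ has $P(R)\le1/2$. Put $k(t):=\min_{\|\theta\|\le\eps_1}Q(\theta,t)$. This function is nondecreasing and integer valued, and $k(0)=k^*$ whp by Lemma~\ref{cons}. If $k(t)=k^*$ with $t>0$, then taking $h=t$ shows that $W\le2/t^2$. It therefore suffices to prove, for $t=\eps/m$, that
\begin{equation}\label{jump}
\Pr\{k(t)>k(0)\}\le c\,\eps+o(1),
\end{equation}
with $c$ independent of $\eps$.

Replacing each $s_i$ by $s_i-y_i\tau$ turns $k(\cdot)$ into $k(\tau+\cdot)$, and turns $p_y(s,z)$ into $p_y(s+y\tau,z)$. The event $\{k(t)>k(0)\}$ depends only on the points in $R$. So we may collapse the complement of $R$ to a single atom.

A nonnegative function on $\R$ with second derivative bounded by $\Gamma$ has a square root that is Lipschitz with constant $\sqrt{\Gamma/2}$. Hence $R$ contributes at most $c\tau^2$ to the squared Hellinger distance between the shifted and unshifted laws. The atom has mass at least $1/2$ and changes by $O(\tau)$, so it contributes at most $c\tau^2$ too. The laws of the two collapsed samples are therefore within $c\tau\sqrt m$ in total variation, and
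\[
\Pr\{k(t)>k(0)\}\le\Pr\{k(\tau+t)>k(\tau)\}+c\tau\sqrt m\le\E[k(\tau+t)-k(\tau)]+c\tau\sqrt m .
\]
Average this over $\tau=0,t,\dots,(J-1)t$, where $J:=\lfloor m^{-2/3}/t\rfloor$. The last term is $O(m^{-1/6})$. The expectations telescope, and by the second part of (T1),
\[
\E[k(Jt)-k(0)]\le\E\sup_\theta U_\theta(Jt)\le c(mJt+\log m).
\]
Dividing by $J$ gives \eqref{jump}.
\end{proof}

\begin{theorem}[Threshold for hard margin behaviour]\label{thm2}
Let Assumption~\ref{ass} hold, with $mC\to\infty$. The following are equivalent.
\begin{itemize}
\item[(a)] $C/m^2\to\infty$.
\item[(b)] Whp every global minimizer of \eqref{svm} is P-stationary with $\gamma C\ge2$.
\item[(c)] Whp some global minimizer of \eqref{svm} has all its support vectors on the support hyperplanes.
\end{itemize}
Moreover, if $\liminf C/m^2>0$, then $\|\hat\bfw\|/m$, $m/\|\hat\bfw\|$ and $\mathrm{SV}$ are all $O_P(1)$.
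\end{theorem}

\begin{proof}
We begin with the last statement. Proposition~\ref{det} and Lemma~\ref{shift} give $\|\hat\bfw\|=O_P(m)$. Since $h_m=O(1/m)$, Proposition~\ref{reg} applies with $N_0$ any large constant. It gives $\hat h\le N_0/m$ and $\Pi(S(a_0(\hat\theta),\rho_0))\le cN_0$, with probability at least $1-e^{-c\sqrt{N_0}}-o(1)$. This proves the other two bounds.

Proposition~\ref{det} and Lemma~\ref{shift} show that (a) implies (b). Under (b), inequality \eqref{gap} excludes $0<u_i\le1$, so (b) implies (c).

Suppose that (a) fails, and pass to a subsequence on which $C/m^2$ has a finite limit. If the limit is zero, (c) fails by Theorem~\ref{thm1}. Assume that it is positive, and work with $\Pi$ as in Section~3. Call a minimizer \emph{clean} if no point has $0<d_\theta<h$. A minimizer as in (c) is clean. So it suffices to show that, with probability bounded away from zero, no minimizer is clean.

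A clean minimizer has $h\ge h_*:=(2nC)^{-1/2}$. This is clear if $h=\eps_m$. If $h<\eps_m$, the right derivative of $\Psi$ in $h$ is nonnegative, and it is at most $-1/(Ch^3)+2n/h$. Note that $h_*$ has exact order $1/m$.

By the first paragraph there are constants $N_0$ and $J$ with the following property. Put $\rho:=N_0/m$, and for $a\in\mathcal G_0$ let $\mathcal B'(a)$ be the event that $\Pi(S(a,\rho))\le J$ and some minimizer has $\|\theta-a\|\le\rho$ and $h\le\rho$. Then $\sum_a\Pr(\mathcal B'(a))\ge1/2$ for large $m$.

Put $\sigma:=\min\{\rho,\kappa h_*/3\}$, and let $T\subset S(a,\rho)$ be the layer of Lemma~\ref{pin} with $\beta=2\sigma$. On $\mathcal B'(a)$, the pair $(a,\sigma)$ has the same losses as that minimizer outside $S(a,\rho)$. Hence
\[
\Psi(a,\sigma)\le\min\Psi+J+\frac{1}{C\sigma^2}\le\min\Psi+J'
\]
for a constant $J'$. Add a constant number $M>\max\{M_0,J'/\kappa\}$ of points from $T$, and suppose that they pin $a$. They have zero loss at $(a,\sigma)$. So no minimizer $(\theta,h)$ of $\Psi^+$ has loss one on $\kappa M$ of them.

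By pinning, at least $\kappa M$ added points have $d_\theta\le(2\sigma-\kappa\|\theta-a\|)\|\xi\|<h_*$. They would all have loss one if $\|\theta-a\|\ge2\sigma/\kappa$, or if $(\theta,h)$ were clean. Therefore $\Pi^+$ belongs to the event $\mathcal W'(a)$ that no minimizer is clean and all minimizers have $\|\theta-a\|<2\sigma/\kappa$.

Since $\Lambda\ge gm\sigma/2$ is bounded below, Lemma~\ref{pin} gives $\Pr(\mathcal W'(a))\ge c\,\Pr(\mathcal B'(a))$. Only a bounded number of the events $\mathcal W'(a)$ can occur together. Summing over $a$ shows that no minimizer is clean with probability bounded below. Thus (c) fails.
\end{proof}

\section{Limit laws for the decision hyperplane}

Having located the margin, we turn to $\hat\theta$. For $\tau\ge0$ define
\[
\omega_\tau(t):=\begin{cases}t^2/\tau-|t|^3/(3\tau^2),&|t|<\tau,\\ |t|-\tau/3,&|t|\ge\tau.\end{cases}
\]
Let $Y_\tau$ be the continuous centred Gaussian process on $\R^n$ with $Y_\tau(0)=0$ and
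\begin{equation}\label{vario}
\E\big(Y_\tau(\eta)-Y_\tau(\eta')\big)^2=\int\omega_\tau(\ip{\eta-\eta'}{\xi})\,p(0,z)\,dz .
\end{equation}
It is constructed in the proof below. The process $Y_0$ is the one in the Kim--Pollard limit for the maximum score estimator. Put $\Sigma:=\int\xi\xi^\top p(0,z)\,dz$.

\begin{theorem}[Limit laws]\label{thm3}
Let Assumption~\ref{ass} hold, with $mC\to\infty$, and let $(\hat\theta,\hat h)$ be a global minimizer of \eqref{svm}.
\begin{itemize}
\item[(a)] If $C\to C_0\in(0,\infty]$ and $\tau:=(2/(gC_0))^{1/3}$, then
\[
m^{1/3}\hat\theta\ \Longrightarrow\ -\frac\tau2V^{-1}q+\argmin_{\eta\in\R^n}\Big\{\frac12\eta^\top V\eta+Y_\tau(\eta)\Big\}.
\]
The minimizer on the right is almost surely unique, and its law is symmetric about $0$.
\item[(b)] If $C\to0$, there are deterministic $\theta_m=-\frac12h_mV^{-1}q+O(h_m^2)$ such that
\[
\sqrt{mh_m}\,(\hat\theta-\theta_m)\ \Longrightarrow\ \mathcal N(0,V^{-1}\Sigma V^{-1}).
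\]
\end{itemize}
\end{theorem}

\begin{proof}
Given the control of $\hat h$ from Sections 3 and 4, the argument follows \cite{KP90}. If $C$ is bounded, then $\hat h/h_m\to1$ in probability by Theorem~\ref{thm1}. If $C\to\infty$, then $\hat h=o_P(m^{-1/3})$ by Proposition~\ref{reg} with $\rho_0=\max\{2h_m,(\log m)/m\}$.

\emph{A preliminary rate.} Put $\Delta(\theta,t):=\mathbb S_m(\one\{d_\theta\le t\}-\one\{d_0\le0\})$. For $\|(\theta,t)\|\le\delta$, these functions have envelope $\one\{|s|\le2\delta\|\xi\|\}$. By (T2), the expected supremum of $|\Delta|$ over this ball is at most $c\sqrt{m\delta}$. Summing over the radii $\delta=2^jm^{-1/3}$ gives, uniformly in $(\theta,t)$,
\begin{equation}\label{peel}
|\Delta(\theta,t)|\le O_P(1)\,\big(m^{1/3}+m^{2/3}\|(\theta,t)\|\big).
\end{equation}
Since $\Psi(\hat\theta,\hat h)\le\Psi(0,\hat h)$ and $r(\hat\theta)\ge r(0)$, we have $\int_0^1[Q(\hat\theta,\hat hv)-Q(0,\hat hv)]\,dv\le0$. By \eqref{taylor}, \eqref{peel} and Lemma~\ref{cons},
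\[
\|\hat\theta\|^2\le O_P(1)\big(\hat h\|\hat\theta\|+m^{-2/3}+m^{-1/3}(\|\hat\theta\|+\hat h)\big).
\]
Hence $\hat\theta=O_P(h_m+m^{-1/3})$.

\emph{Proof of (a).} By (T3), $Z_m(\eta,t):=m^{-1/3}\Delta(m^{-1/3}\eta,m^{-1/3}t)$ converges weakly, uniformly on compact sets, to
\[
Z(\eta,t):=\int\big(\one\{x\le y\ip\eta\xi+t\}-\one\{x\le0\}\big)\,\mathbb W(dx,dz,dy).
\]
Here $\mathbb W$ is Gaussian white noise with intensity $p_y(0,z)\,dx\,dz$ on $\R\times\R^{n-1}\times\{\pm1\}$. The convergence of covariances follows from the substitution $x=m^{1/3}ys$.

Put $Y_\tau(\eta):=\int_0^1[Z(\eta,\tau v)-Z(0,\tau v)]\,dv$ and $\varphi(x):=\int_0^1\one\{x\le\tau v\}\,dv$. A direct calculation gives $\int(\varphi(x-t)-\varphi(x))^2dx=\omega_\tau(t)$, which proves \eqref{vario}.

We have $m^{1/3}\hat h\to\tau$ in probability, and $1/(Cm\hat h^2)=o_P(1)$ by Lemma~\ref{cons}. The second relation makes the contribution of $r(\theta)$ negligible. So by \eqref{psi} and \eqref{taylor}, uniformly on compact sets,
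\[
m^{-1/3}\big[\Psi(m^{-1/3}\eta,\hat h)-\Psi(0,\hat h)\big]\ \Longrightarrow\ \frac12\eta^\top V\eta+\frac\tau2\ip q\eta+Y_\tau(\eta).
\]
The left side is minimized by the tight sequence $m^{1/3}\hat\theta$. By \eqref{peel}, $Y_\tau$ grows at most linearly, so the limit has a minimizer. The variance \eqref{vario} is positive for $\eta\neq\eta'$, so (T4) applies.

Finally, \eqref{vario} is an even function of $\eta-\eta'$. Thus the law of the increments of $Y_\tau$ is invariant under translation and under $\eta\mapsto-\eta$. Completing the square gives the stated form and the symmetry.

\emph{Proof of (b).} Now $mh_m^3\to\infty$ and $\hat\theta=O_P(h_m)$. For a large constant $A$, the point $\hat\zeta:=(\hat\theta,\hat h)$ lies in
\[
\Omega:=\{(\theta,h):\|\theta\|\le Ah_m,\ h_m/2\le h\le2h_m\}
\]
with probability as close to one as we wish. Let $\Phi:=\E\Psi/m$. On $\Omega$, by \eqref{psi} and \eqref{taylor},
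\[
\nabla_\theta\Phi=V\theta+\frac h2q+O(h_m^2),\qquad\partial_h\Phi=\frac g2\Big(1-\frac{h_m^3}{h^3}\Big)+O(h_m).
\]
The Hessian blocks satisfy
\begin{equation}\label{hess}
\Phi_{\theta\theta}=V+O(h_m),\qquad\Phi_{\theta h}=O(1),\qquad\Phi_{hh}\ge c/h_m .
\end{equation}
So $\Phi$ is uniformly strongly convex on $\Omega$ in the norm $(\|\theta\|^2+h^2/h_m)^{1/2}$. At $(-\frac12h_mV^{-1}q,h_m)$ its gradient has dual norm $O(h_m^{3/2})$. Its minimizer $\zeta_m=(\theta_m,h_m')$ on $\Omega$ is therefore interior, does not depend on $A$ for large $m$, and has $h_m'=h_m+O(h_m^2)$. The equation $\nabla_\theta\Phi=0$ gives the expansion of $\theta_m$.

Write $\psi_\zeta:=\ell_r(1-d_\theta/h)$ and $\delta_m:=(mh_m)^{-1/2}=o(h_m)$. On $\Omega$, the map $\zeta\mapsto\psi_\zeta$ is Lipschitz with constant
\[
G:=c\,h_m^{-1}\|\xi\|\,\one\{|s|\le(A+2)h_m\|\xi\|\},\qquad PG^2\le c/h_m .
\]
By (T2), the supremum of $|\mathbb S_m(\psi_\zeta-\psi_{\zeta_m})|$ over $\zeta\in\Omega$ with $\|\zeta-\zeta_m\|\le\delta$ has mean at most $cm\delta\delta_m$. Strong convexity and summation over dyadic $\delta$ give $\hat\zeta-\zeta_m=O_P(\delta_m)$.

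The gradient of $\psi_\zeta$ is $h^{-1}(y\xi,d_\theta/h)\one\{0<d_\theta<h\}$. Let $\dot\psi$ be its value at $\zeta_m$. For $\|\zeta-\zeta_m\|\le\delta=O(\delta_m)$, consider the remainder $\psi_\zeta-\psi_{\zeta_m}-\ip{\dot\psi}{\zeta-\zeta_m}$. Where $d_{\theta_m}$ is within $2\delta\|\xi\|$ of $0$ or $h_m'$, its modulus is at most $2\delta G$. Elsewhere its modulus is at most $c\delta^2G/h_m$. This envelope has second moment $O(\delta_m^3/h_m^2)$. By (T2), $h_m\mathbb S_m$ of the remainder is uniformly $O_P((mh_m^3)^{-1/4})=o_P(1)$. So, uniformly for bounded $(\eta,t)$,
\[
h_m\big[\Psi(\zeta_m+\delta_m(\eta,t))-\Psi(\zeta_m)\big]=\tfrac12(\eta,t)^\top H(\eta,t)+\ip{X_m}{\eta}+X_m't+o_P(1),
\]
where $H$ is the Hessian of $\Phi$ at an intermediate point, and $(X_m,X_m'):=\sqrt{h_m/m}\;\mathbb S_m\dot\psi$.

We have $X_m'=O_P(1)$. The covariance of $X_m$ tends to $\Sigma$, and the sum of the third absolute moments of its terms is $O((mh_m)^{-1/2})$. Hence $X_m\Rightarrow\mathcal N(0,\Sigma)$. At the minimizer $(\hat\eta,\hat t)$ the last display is nonpositive, so \eqref{hess} forces $\hat t=o_P(1)$. Comparison with $(-V^{-1}X_m,0)$ then gives $\hat\eta=-V^{-1}X_m+o_P(1)$.
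\end{proof}

The vector $q$ is the gradient at $\theta=0$ of the boundary density $\partial_tL(\theta,0)$. The bias in Theorem~\ref{thm3} thus moves the hyperplane towards lower density. It decides whether tuning $C$ can improve the rate of estimation.

\begin{corollary}
Let Assumption~\ref{ass} hold, with $mC\to\infty$. For global minimizers of \eqref{svm}:
\begin{itemize}
\item[(i)] If $\liminf C>0$, then $\hat\theta=O_P(m^{-1/3})$ and $L(\hat\theta,0)-L^*=O_P(m^{-2/3})$.
\item[(ii)] If $q\ne0$, no sequence $C_m$ gives $\hat\theta=o_P(m^{-1/3})$. If also $C\to0$, then $m^{1/3}\|\hat\theta\|\to\infty$ in probability.
\item[(iii)] If $q=0$ and $C\asymp m^{-2/5}$, then $\hat\theta=O_P(m^{-2/5})$ and $L(\hat\theta,0)-L^*=O_P(m^{-4/5})$.
\end{itemize}
\end{corollary}

\begin{proof}
Pass to subsequences on which $C$ converges in $[0,\infty]$, and use Theorem~\ref{thm3} and \eqref{taylor}. For (ii) we must check that the limit in Theorem~\ref{thm3}(a) is not identically zero. If $\tau>0$, it is a nonzero constant plus a symmetric vector. If $\tau=0$, then $\frac12\eta^\top V\eta+Y_0(\eta)$ is negative with positive probability at any $\eta\ne0$. For (iii), $h_m\asymp m^{-1/5}$.
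\end{proof}

As an example, take unit covariance Gaussian classes with means $(\pm\mu,0,\dots,0)$, where $\mu>0$. With equal priors, $g=(2\pi)^{-1/2}e^{-\mu^2/2}$ and $q=0$. For fixed $C$ the number of support vectors is then asymptotic to $(e^{-\mu^2}m^2/(\pi C))^{1/3}$, and $C\asymp m^{-2/5}$ gives the rate of Horowitz's estimator. With unequal priors $q\neq0$, and no admissible sequence $C_m$ improves on the cube-root rate.

\section{Conclusions}

In fixed dimension and under Assumption~\ref{ass}, the support vectors of a global minimizer of $L_r$-SVM are governed by the ratio $m^2/C$. When this ratio tends to infinity, their number is asymptotic to $(2g^2m^2/C)^{1/3}$ and they fill the margin uniformly. For fixed $C$ this replaces the linear growth under the hinge loss by $m^{2/3}$. The hard margin structure of P-stationary points with $\gamma C\ge2$ holds whp exactly when the ratio tends to zero. For $C\asymp m^2$ we have proved that the number of support vectors is tight, but we have not identified its limit law. That question remains open, as do the cases of growing dimension and of kernels.

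\end{document}
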